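# A Short Proof of the Stability Region of a Symmetric TDD Network with Interference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Deghel, Assaad, Debbah and Ephremides on the stability region of a symmetric time-division duplex (TDD) network with interference alignment (IA), limited backhaul and probing cost. Under their statistical model and centralized scheduling, the region is the convex hull of the average rate vectors of the decisions that activate at most $K$ pairs, where $K$ maximizes the total average rate. Our proof rests on a test that involves only the largest entry of a vector and the sum of its entries. It needs only that the active pairs share an average rate that does not increase with their number. It covers history-dependent policies and includes the optimality of Max-Weight scheduling. For the IA rates, the same test gives the exact gap between limited and unlimited backhaul, and a description of the region by $K$ inequalities in these two numbers.

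**Index Terms.** Interference alignment, queueing, stability region, Max-Weight scheduling.

## I. Introduction

Interference alignment [2] lets several transmitter-receiver pairs share a channel, provided that the transmitters have enough channel state information. In a TDD network, each active pair spends part of the slot on probing. If the estimates are quantized before they cross the backhaul, each active pair also leaks interference into the others. Activating more pairs therefore lowers the rate of each, and one wants to know which traffic loads the network can carry.

The general framework is due to Tassiulas and Ephremides [3], who introduced Max-Weight scheduling and analyzed it by a quadratic drift; see also [4]. Huang and Lau [5] studied a zero-forcing downlink in which the rate depends only on the number of scheduled users. They showed that its stability region is the convex hull of all rate vectors, and then found the vertices by identifying the exposed points [5, Lemma 2 and Theorem 1]. Angelakis, Ephremides, He and Yuan [6] considered rates of the same type in minimum-length scheduling, where the group size with the best total rate settles the case of equal demands.

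Deghel, Assaad, Debbah and Ephremides [1] carried this analysis over to IA. Their central result, [1, Theorem 2], states that in the symmetric network only the decisions up to the best size contribute to the stability region. Their proof has four stages:

1. The average rate is computed from a Kummer-function density and a table of integral transforms.
2. The total rate is shown to rise and then fall.
3. Decisions of size $L+1$ are reduced to averages of decisions of size $L$, and the reduction is iterated.
4. The converse is obtained from the stationary distribution of the queues.

A further count of nested sums gives the gap between limited and unlimited backhaul.

In this paper, we replace the comparison of decisions by one test. If $n\le K$, a nonnegative vector lies in the claimed region as soon as its largest entry and its sum are no larger than those of a decision of size $n$. The mean departures of any slot pass this test, and the converse follows by averaging over time. The argument needs no rate formula, unimodality, induction on the size, supporting hyperplane or stationary distribution.

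The tools are classical. The pair of conditions on the maximum and the sum is McNaughton's criterion for preemptive scheduling on identical machines [7]. The fact about the cube behind it is an elementary case of the integrality of matroid polytopes [8]. The time averaging and the drift computation are those of [3], [4]. Our contribution is to reduce the theorem of [1] to these facts, all of which we prove, and to obtain the explicit description in Theorem 3. We treat only the symmetric network.

Section II describes the model and Section III computes the average rates. Section IV-A contains the proof of the main theorem, and Sections IV-B and IV-C give two consequences. Section V concludes.

*Notation:* Inequalities between vectors are componentwise. The vector $\mathbf 1$ has all entries equal to one, $\mathbf e_i$ is the $i$-th unit vector, and $\mathcal{CH}$ denotes the convex hull. For $\mathbf s\in\{0,1\}^N$, $|\mathbf s|$ is the number of ones. Statement numbers in [1] refer to its arXiv version of May 2016, with which all our comparisons are made.

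## II. System Model

### A. Rate Model and Probing Cost

There are $N$ pairs, each with $N_{\rm t}$ transmit antennas, $N_{\rm r}$ receive antennas and $d$ data streams. All path losses are equal, and IA is assumed feasible. In slot $t$, a central scheduler chooses a decision $\mathbf s(t)\in\{0,1\}^N$, whose ones mark the active pairs.

Probing one user takes a fraction $\theta$ of the slot, where $0<N\theta<1$. When $L$ pairs are active, a stream delivers $(1-L\theta)R$ bits if its signal-to-interference-plus-noise ratio (SINR) reaches a threshold $\tau>0$, and nothing otherwise. We write $B_k(t)$ for the total over the streams of user $k$. It is zero if $k$ is inactive.

We use the SINR statistics of [1]. Given the past and the decision, the SINR of each active stream is distributed as

$$
\gamma=\frac{\alpha G}{\sigma^2+\alpha(Z_1+\dots+Z_{L-1})}. \tag{1}
$$

Here $\alpha$ is the received power per stream, $\sigma^2$ is the noise power, and $G$ is exponential with mean one. The leakage terms $Z_i$ are independent copies of a variable $Z\ge0$, and are independent of $G$. Two laws of $Z$ are used in [1].

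- *Perfect case (unlimited backhaul):* $Z=0$.
- *Imperfect case ($B$ quantization bits per cross channel):* $Z=dXY$ with $X$ and $Y$ independent. With $Q=N_{\rm t}N_{\rm r}-1\ge2$, the variable $X$ is Gamma with shape $Q$ and rate $2^{B/Q}$. The variable $Y$ is $\mathrm{Beta}(\breve a,\breve b)$, where $\breve a=((Q+1)d-1)/Q$ and $\breve b=(Q-1)\breve a$.

The second law is obtained in [1] through a Beta approximation. Our stability results hold for every law of $Z$, so they do not depend on that approximation. The Appendix derives (1) without it for orthonormal precoders.

### B. Queues, Stability and Scheduling

The arrival vectors $\mathbf A(t)$ are i.i.d. with mean $\mathbf a$. Starting from a fixed $\mathbf q(0)$, the queues follow

$$
q_k(t+1)=\max\{q_k(t)-B_k(t),0\}+A_k(t), \tag{2}
$$

where $0\le A_k(t)\le A_{\max}$ and $0\le B_k(t)\le B_{\max}$.

A *policy* may use the whole past and may randomize, but it chooses $\mathbf s(t)$ before the channels and arrivals of slot $t$ are revealed. Let $r(L)$ be the average rate of an active user when $L$ pairs are active. Put

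$$
r_{\rm T}(L)=L\,r(L),\qquad \mathbf r(\mathbf s)=r(|\mathbf s|)\,\mathbf s,\qquad \mathbf r(\mathbf 0)=\mathbf 0 .
$$

Given the past and $\mathbf s(t)$, the means of $\mathbf A(t)$ and $\mathbf B(t)$ are then $\mathbf a$ and $\mathbf r(\mathbf s(t))$.

**Definition 1 (Strong Stability).** The system is strongly stable if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\mathbf q(t)\|_1<\infty$.

**Definition 2 (Stability Region).** The stability region is the closure of the set of vectors $\mathbf a$ for which some policy makes the system strongly stable.

As in [1], strong stability is not asserted on the boundary of the region. The *Max-Weight* policy chooses a decision that maximizes $\mathbf r(\mathbf s)\cdot\mathbf q(t)$.

## III. Derivation of the Average Rates

The only property of $r$ that the main proof uses is that it is positive and nonincreasing. This is visible from the model, since a further active pair adds probing time and interference. The next proposition serves to match our parameters with those of [1].

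**Proposition 1.** *Under (1), with $F=\mathbb E\,e^{-\tau Z}\in(0,1]$,*

$$
r(L)=(1-L\theta)\,dR\,e^{-\sigma^2\tau/\alpha}F^{L-1}. \tag{3}
$$

*In the perfect case $F=1$. In the imperfect case, with $z=d\tau2^{-B/Q}$,*

$$
F=(1+z)^{-Q}\;{}_2F_1\!\Big(\breve b,Q;\breve a+\breve b;\frac z{1+z}\Big). \tag{4}
$$

*The function $r_{\rm T}$ is strictly log-concave on $(0,1/\theta)$, and its maximum is at*

$$
L_0=\frac{2}{2\theta-\log F+\sqrt{4\theta^2+(\log F)^2}} .
$$

*Proof.* Since $G$ is exponential,

$$
\mathbb P\{\gamma\ge\tau\}=\mathbb E\,e^{-\sigma^2\tau/\alpha-\tau\sum_iZ_i}=e^{-\sigma^2\tau/\alpha}F^{L-1},
$$

which gives (3). In the imperfect case, averaging over $X$ gives

$$
F=\mathbb E(1+zY)^{-Q}=(1+z)^{-Q}\,\mathbb E\Big(1-\frac{z}{1+z}(1-Y)\Big)^{-Q}.
$$

Expand by the binomial series, whose terms are nonnegative, and use $\mathbb E(1-Y)^j=(\breve b)_j/(\breve a+\breve b)_j$, where $(\cdot)_j$ is the rising factorial. The result is the series that defines (4).

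Finally, $\log r_{\rm T}(L)$ is $\log L+\log(1-L\theta)$ plus an affine function, so it is strictly concave. Its derivative $1/L-\theta/(1-L\theta)+\log F$ vanishes at $L_0$. ∎

Hence $r_{\rm T}$ is maximized over $\{1,\dots,N\}$ by the better of $\lfloor L_0\rfloor$ and $\lceil L_0\rceil$ if $L_0\le N$, with $r_{\rm T}(0)=0$, and by $N$ otherwise. This integer is the $L_{\rm I}$ of [1] in the imperfect case and the $L_{\rm P}$ of [1] in the perfect case.

## IV. Stability Analysis for the Symmetric Network

### A. The Stability Region

In this subsection, $r(1)\ge\dots\ge r(N)>0$ is arbitrary, and $K$ is any maximizer of $r_{\rm T}$ over $\{1,\dots,N\}$. Define

$$
I_L=\{\mathbf r(\mathbf s):|\mathbf s|=L\},\qquad \Lambda=\mathcal{CH}\{I_0,I_1,\dots,I_K\}.
$$

The idle decision $I_0=\{\mathbf 0\}$ is left implicit in the statement of [1, Theorem 2], but appears in the examples there.

**Lemma 1.** *Let $0\le m\le n$ be integers. Every $\mathbf y\in[0,1]^N$ with $m\le\|\mathbf y\|_1\le n$ is a convex combination of vectors $\mathbf s\in\{0,1\}^N$ with $m\le|\mathbf s|\le n$.*

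*Proof.* These $\mathbf y$ form a polytope, so it suffices to show that a point with a fractional coordinate $i$ is not a vertex. If another coordinate $j$ is fractional, the point can move both ways along $\mathbf e_i-\mathbf e_j$. Otherwise $\|\mathbf y\|_1$ is not an integer, and the point can move both ways along $\mathbf e_i$. ∎

**Lemma 2.** *Let $\mathbf x\ge\mathbf 0$. If, for some $n\in\{1,\dots,K\}$,*

$$
\|\mathbf x\|_\infty\le r(n)\qquad\text{and}\qquad\|\mathbf x\|_1\le r_{\rm T}(n), \tag{5}
$$

*then $\mathbf x\in\Lambda$. In particular, $\mathbf x\in\Lambda$ whenever $\mathbf 0\le\mathbf x\le\mathbf r(\mathbf s)$ for a decision $\mathbf s$ of any size.*

*Proof.* By Lemma 1 applied to $\mathbf x/r(n)$, the vector $\mathbf x$ is a convex combination of vectors $r(n)\mathbf s'$ with $|\mathbf s'|\le n$. Since $r$ is nonincreasing, each of them lies on the segment from $\mathbf 0$ to $\mathbf r(\mathbf s')$, and hence in $\Lambda$.

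For the last claim, let $L=|\mathbf s|\ge1$ and $n=\min\{L,K\}$. Then $\|\mathbf x\|_\infty\le r(L)\le r(n)$ and $\|\mathbf x\|_1\le r_{\rm T}(L)\le r_{\rm T}(n)$. ∎

**Theorem 1.** *Let $r$ be positive and nonincreasing, and let $K$ maximize $r_{\rm T}$. Then the stability region is $\Lambda=\mathcal{CH}\{I_0,\dots,I_K\}$. More precisely:*

*(a) If $\mathbf a\notin\Lambda$, the mean total backlog grows at least linearly under every policy.*

*(b) If $\mathbf a$ is in the interior of $\Lambda$, Max-Weight makes the system strongly stable, even when it is restricted to decisions with at most $K$ active pairs.*

*Proof.* (a) Let $D_k(t)=\min\{q_k(t),B_k(t)\}$ be the number of bits that leave queue $k$ in slot $t$. Given $\mathbf s(t)=\mathbf s$, the mean of $\mathbf D(t)$ lies between $\mathbf 0$ and $\mathbf r(\mathbf s)$, so it lies in $\Lambda$ by Lemma 2. Averaging over decisions and slots, and using (2), we get

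$$
\mathbf a-\frac{\mathbb E\,\mathbf q(T)-\mathbf q(0)}{T}=\frac1T\sum_{t<T}\mathbb E\,\mathbf D(t)\in\Lambda .
$$

Thus $\mathbb E\|\mathbf q(T)\|_1\ge\delta T-\|\mathbf q(0)\|_1$, where $\delta>0$ is the $\ell_1$ distance from $\mathbf a$ to the closed set $\Lambda$.

(b) Choose $\epsilon>0$ with $\mathbf a+\epsilon\mathbf 1\in\Lambda$. The Max-Weight decision has at least the weight of every generator of $\Lambda$, so

$$
\mathbf q(t)\cdot\mathbf r(\mathbf s(t))\ge\mathbf q(t)\cdot(\mathbf a+\epsilon\mathbf 1).
$$

Squaring (2) gives $q_k(t+1)^2\le q_k^2+A_k^2+B_k^2+2q_k(A_k-B_k)$, with the right side evaluated at time $t$. With $C=N(A_{\max}^2+B_{\max}^2)$, it follows that

$$
\mathbb E\|\mathbf q(t+1)\|_2^2\le\mathbb E\|\mathbf q(t)\|_2^2+C-2\epsilon\,\mathbb E\|\mathbf q(t)\|_1 .
$$

Summing over $t<T$ yields

$$
\frac1T\sum_{t<T}\mathbb E\|\mathbf q(t)\|_1\le\frac{C}{2\epsilon}+\frac{\|\mathbf q(0)\|_2^2}{2\epsilon T}.
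$$

Finally, $\Lambda$ contains $\mathbf 0$ and all the points $r(1)\mathbf e_k$, so it is the closure of its interior. Together, (a) and (b) identify it as the stability region. ∎

With the rates (3), Theorem 1 gives [1, Theorem 2] for the imperfect case and [1, Theorem 3] for the perfect case. It also gives the optimality of Max-Weight [1, Proposition 2].

*Remark.* It is also noted in [1] that the generators are the vertices of $\Lambda$. For the rates (3), this holds when $K$ is the smallest maximizer, by an exposed-point argument in the spirit of [5]. The origin is clearly a vertex. Let $1\le|\mathbf s|=L\le K$. On $I_n$ with $n\ge1$, the functional $\mathbf x\mapsto\mathbf s\cdot\mathbf x$ is at most $r(n)\min\{n,L\}$. This is less than $r_{\rm T}(L)$ when $n\ne L$, because $r$ is strictly decreasing and $r_{\rm T}$ is strictly increasing up to $K$. On $I_L$, the value $r_{\rm T}(L)$ is attained only at $\mathbf r(\mathbf s)$.

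### B. The Gap Between the Imperfect and Perfect Cases

Consider two systems with rates (3) that differ only in their constants $F'\le F$. Primes denote the quantities of the system with constant $F'$.

**Theorem 2.** *For these two systems, let $\beta=r'_{\rm T}(K')/r_{\rm T}(K)$. Then $\beta\Lambda\subseteq\Lambda'\subseteq\Lambda$, and $\beta$ cannot be replaced by a larger number.*

*Proof.* The second inclusion follows from Lemma 2, since $\mathbf r'(\mathbf s)\le\mathbf r(\mathbf s)$.

For the first, note that $r'(n)/r(n)=(F'/F)^{n-1}$ is nonincreasing in $n$, and that $\beta\le r'_{\rm T}(K')/r_{\rm T}(K')$. Hence $\beta r(n)\le r'(n)$ for all $n\le K'$. Now let $\mathbf x=\beta\mathbf r(\mathbf s)$.

- If $|\mathbf s|\le K'$, then $\mathbf x\le\mathbf r'(\mathbf s)$.
- If $|\mathbf s|>K'$, then $\|\mathbf x\|_\infty\le\beta r(K')\le r'(K')$ and $\|\mathbf x\|_1\le\beta r_{\rm T}(K)=r'_{\rm T}(K')$.

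In both cases $\mathbf x\in\Lambda'$ by Lemma 2. No larger factor works, because the maxima of $\|\cdot\|_1$ on $\Lambda'$ and $\Lambda$ are $r'_{\rm T}(K')$ and $r_{\rm T}(K)$. ∎

Taking $F=1$ gives [1, Theorem 4]. Moreover, $\beta\ge r'_{\rm T}(K)/r_{\rm T}(K)\ge(F'/F)^{N-1}$, and $F=\mathbb E(1+zY)^{-Q}$ increases with the number of bits. So Theorem 2 also contains [1, Theorem 7], on reducing that number, and supplies the best constant.

### C. Testing an Arrival Rate Vector

In [1], membership in $\Lambda$ is decided by a nonnegative least-squares problem with one variable for each generator. For the rates (3), the two numbers in (5) already decide it, in $O(N)$ operations. This subsection is not needed for the results above.

**Theorem 3.** *Let $r$ be given by (3). Let $\mathbf a\ge\mathbf 0$, and put $M=\|\mathbf a\|_\infty$ and $S=\|\mathbf a\|_1$. Then $\mathbf a\in\Lambda$ if and only if $S\le r_{\rm T}(K)$ and*

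$$
\frac{(L+1)M-S}{r(L)}+\frac{S-LM}{r(L+1)}\le1\qquad\text{for }L=1,\dots,K-1. \tag{6}
$$

*Proof.* We first prove necessity. The bound on $S$ holds at every generator, and hence on $\Lambda$. The left side of (6) equals $uM+vS$, where

$$
u=\frac{L+1}{r(L)}-\frac{L}{r(L+1)},\qquad v=\frac1{r(L+1)}-\frac1{r(L)} .
$$

We have $v\ge0$ because $r$ decreases, and $u\ge0$ because $r_{\rm T}$ is nondecreasing up to $K$. So $uM+vS$ is convex in $\mathbf a$, and it suffices to check (6) at the generators.

By (3), $1/r$ is log-convex, hence convex, on $(0,1/\theta)$. The line $n\mapsto u+vn$ meets it at $L$ and $L+1$. Therefore $u+vn\le1/r(n)$ for every integer $n\in\{1,\dots,N\}$. On $I_n$ this gives $uM+vS=r(n)(u+vn)\le1$, and at the origin the value is zero.

For sufficiency, assume the inequalities and let $\mathbf a\neq\mathbf 0$. If $S\ge KM$, then $M\le r(K)$, and Lemma 2 applies with $n=K$.

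Otherwise $L=\lfloor S/M\rfloor$ lies in $\{1,\dots,K-1\}$. Lemma 1 gives a convex combination $\mathbf a/M=\sum_{\mathbf s}p_{\mathbf s}\,\mathbf s$ over decisions of sizes $L$ and $L+1$. Summing the coordinates shows that these two sizes have total weights $L+1-S/M$ and $S/M-L$. In the representation

$$
\mathbf a=\sum_{\mathbf s}\frac{Mp_{\mathbf s}}{r(|\mathbf s|)}\,\mathbf r(\mathbf s),
$$

the coefficients therefore add up to the left side of (6), which is at most one. Giving the remaining weight to the origin shows that $\mathbf a\in\Lambda$. ∎

## V. Conclusion

We proved the stability theorem of [1] for the symmetric network by bounding the largest entry and the sum of the mean departures in each slot. For the IA rates, these two numbers also give the loss caused by a limited backhaul and decide whether an arrival rate vector lies in the region. When the path losses are unequal, the active pairs no longer share a rate, and the test does not apply as it stands.

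## Appendix: The SINR Law for Orthonormal Precoders

We derive (1) from the channel model, without the Beta approximation. Gamma laws for the leakage are familiar in the limited-feedback literature [9], [10], as is the exponential law of the direct gain [11].

The channel matrices $\mathbf H_{ki}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, independently across links and slots. For $i\ne k$, let $\hat{\mathbf H}_{ki}$ be the quantized direction. Let $\mathbf E_{ki}$ be the component of $\mathbf H_{ki}$ orthogonal to it in the Frobenius inner product.

We adopt the quantization cell model of [1], [9]. Given $\hat{\mathbf H}_{ki}$, the error $\mathbf E_{ki}$ is isotropic in the $Q$-dimensional orthogonal complement, and $\|\mathbf E_{ki}\|^2$ is Gamma with shape $Q$ and rate $2^{B/Q}$. Equivalently, $\mathbf E_{ki}$ is a circular complex Gaussian vector on that subspace, with variance $2^{-B/Q}$ per coordinate.

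Fix stream $m$ of an active user $k$, and assume the following.

- The precoders $\mathbf v_i^{(1)},\dots,\mathbf v_i^{(d)}$ of each active transmitter are orthonormal and depend only on the quantized cross channels.
- The unit combiner $\mathbf u$ of this stream depends only on the quantized cross channels and on the vectors $\mathbf H_{kk}\mathbf v_k^{(j)}$ with $j\ne m$.
- The combiner is orthogonal to those vectors, and $\mathbf u^H\hat{\mathbf H}_{ki}\mathbf v_i^{(j)}=0$ for all $j$ and all active $i\ne k$.

Condition on the quantities that determine $\mathbf u$. By orthonormality, $\mathbf H_{kk}\mathbf v_k^{(m)}$ is still a standard Gaussian vector, independent of the errors. So $G=|\mathbf u^H\mathbf H_{kk}\mathbf v_k^{(m)}|^2$ is exponential with mean one.

For each interferer $i$, the $d$ matrices $\mathbf u(\mathbf v_i^{(j)})^H$ are orthonormal and orthogonal to $\hat{\mathbf H}_{ki}$. The numbers $\mathbf u^H\mathbf H_{ki}\mathbf v_i^{(j)}$ are the coordinates of $\mathbf E_{ki}$ along them, so they are i.i.d. $\mathcal{CN}(0,2^{-B/Q})$.

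Hence the sums $Z_i=\sum_j|\mathbf u^H\mathbf H_{ki}\mathbf v_i^{(j)}|^2$ are independent of each other and of $G$, and each is Gamma with shape $d$ and rate $2^{B/Q}$. These laws do not depend on the conditioning, so (1) holds, with

$$
F=\big(1+\tau2^{-B/Q}\big)^{-d}.
$$

Theorems 1 to 3 apply with this value of $F$, just as they do with (4).
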